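# A sharp variance threshold for the Laplace–EM algorithm in joint models for grid point and response processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint models for grid points and responses are fitted by an EM algorithm whose expectations are taken under a normal law centred at the posterior mode. We determine how far the consistency of maximum likelihood extends to this algorithm, for correctly specified models of fixed dimension whose number of points per subject grows at least as a power of the sample size. The answer depends on $p_1\bar\sigma$, where $p_1$ is the number of intensity components and $\bar\sigma$ is the standard deviation of a weighted average of the log-intensity. For unpenalized full-rank models containing the constants, the probability that the algorithm has a fixed point tends to one if $p_1\bar\sigma<1$ and to zero if $p_1\bar\sigma>1$. In the second case the iterates diverge. For reduced-rank models with vanishing penalties, iterates started near the truth follow an explicit differential equation with the same threshold. When $0<p_1\bar\sigma<1$ they settle at a biased limit, given in closed form.

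*Key words:* Cox process; EM algorithm; Karhunen–Loève decomposition; Laplace approximation; phase transition.

## 1 Introduction

The times at which a longitudinal response is recorded often carry information about the response itself. Gervini and Baur (2020) model the times as a log-Gaussian Cox process whose component scores are correlated with those of the response curve. They prove that the penalized maximum likelihood estimator is consistent and asymptotically normal. They compute it by an EM algorithm in which the conditional law of the scores is replaced by its Laplace approximation. That approximation becomes exact as the grids become dense, so one might expect their theorems to extend to the algorithm for dense grids.

Their simulations suggest otherwise. With 200 subjects, the error of the estimated mean response rises from .086 to .136 when the baseline number of points per subject rises from 10 to 30 (Table 1 of their supplement).

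In this paper we identify the limits of such an extension. They are governed by one number, $\tau=(p_1\bar\sigma/2)^2$. Theorem 1 bounds from below the error of bounded fixed points that reproduce the individual curves, for all sufficiently dense grids. When $\tau>1/4$ it excludes such fixed points altogether. Theorem 2 follows the iterates from a good starting value, with all parameters estimated and polynomially growing grids, and shows that the bound is attained when $\tau<1/4$. For unpenalized full-rank models containing the constants, Theorem 3 makes the threshold global: above it, there is no fixed point anywhere and the iterates diverge. For a random intercept, the critical variance of the log-intensity is exactly 1.

Mode-centred E-steps go back at least to Stiratelli et al. (1984) and are common for point process data (Smith and Brown, 2003; Macke et al., 2011). Their inaccuracy motivated the corrections of Steele (1996) and Rizopoulos et al. (2009). The slowness of EM in mixed models, which here amplifies that inaccuracy, is also well known (Meng and van Dyk, 1998).

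The asymptotic theory for growing clusters mostly concerns maximizers of an approximate likelihood, and it gives consistency with no ceiling on the variance (Vonesh, 1996; Ogden, 2017; Stringer and Bilodeau, 2022). A recent preprint (arXiv:2612.37282) obtains inconsistency when the curvature at the mode vanishes, whereas here the curvature tends to infinity. The closest work is that of Hall et al. (2011), who prove asymptotic normality for the Gaussian variational approximation in a Poisson mixed model. They sum the subjects' estimating equations and subtract the intercept equation, and find that the predicted effects average to zero. We use the same device. For the Laplace–EM algorithm it produces a quadratic equation, which need not have a real root.

## 2 Latent variable model

Let $\mathscr S$ be the closure of a bounded open set in a Euclidean space. Subject $i=1,\dots,n$ has scores $w_i=(u_i,v_i)\sim N(0,\Sigma)$ of dimension $p=p_1+p_2$, with $\Sigma$ positive definite. Given $w_i$, the grid points $x_{i1},\dots,x_{im_i}$ form a Poisson process with intensity $\lambda_{u_i}$, and

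$$\lambda_u(x)=r\exp\{\mu(x)+u^T\phi(x)\},\qquad y_{ij}=\nu(x_{ij})+v_i^T\psi(x_{ij})+\eta_{ij}.$$

The errors $\eta_{ij}$ are independent $N(0,\sigma^2)$, and the subjects are independent. The known rate $r$ controls the density of the grids.

Let $\gamma$ be a vector of $q$ continuous basis functions, orthonormal without loss of generality. We write $\mu=c^T\gamma$, $\phi=C^T\gamma$, $\nu=d^T\gamma$ and $\psi=D^T\gamma$, where $C$ and $D$ have orthonormal columns. The parameter is $\theta=(c,C,d,D,\sigma^2,\Sigma)$, and a subscript 0 marks true values. The dimensions and $\theta_0$ are fixed.

Applying orthogonal transformations to $u$ and to $v$, and correspondingly to $C$, $D$ and $\Sigma$, leaves the model unchanged. We call this a rotation and identify parameters related in this way. The distance between parameters is the Euclidean distance minimized over rotations.

For $\delta=(\delta_u,\delta_v)\in\mathbb R^p$, consider the parameters with

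$$\mu=\mu_0-\delta_u^T\phi_0,\qquad \nu=\nu_0-\delta_v^T\psi_0,\qquad \phi=\phi_0,\qquad\psi=\psi_0. \tag{1}$$

They reproduce every subject's intensity and response curve, with scores $w_i+\delta$. Let $\mathscr M$ be the set of these parameters, with $\delta$, $\sigma^2$ and $\Sigma$ arbitrary. Let $\theta[\delta]$ be the one with $\sigma^2=\sigma_0^2$ and $\Sigma=\Sigma_0+\delta\delta^T$.

To define the threshold, put

$$J(u)=\int\phi_0\phi_0^Te^{\mu_0+u^T\phi_0},\qquad \pi_u=\frac1{p_1}\,\phi_0^TJ(u)^{-1}\phi_0\,e^{\mu_0+u^T\phi_0},\qquad b(u)=\frac{p_1}2\int\phi_0\pi_u .$$

Each $\pi_u$ is a probability density on $\mathscr S$, so $b(u)$ is bounded and continuous. Let $\pi=E\pi_{u_i}$, $b=Eb(u_i)$, $\beta=(b,0)\in\mathbb R^p$ and

$$\tau=\beta^T\Sigma_0\beta=\frac{p_1^2\bar\sigma^2}{4},\qquad\text{where}\quad \bar\sigma^2=\operatorname{var}\int\pi\log\lambda_{u_i}. \tag{2}$$

We have $\tau>0$ whenever the span of $\phi_0$ contains a nonzero nonnegative function, such as a size component. If the covariance function of the log-intensity is everywhere at least $\sigma_*^2>0$, then $\bar\sigma\ge\sigma_*$. In that case $\tau>1/4$ as soon as $p_1>1/\sigma_*$.

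## 3 Estimation by Laplace–EM

Write $\operatorname{av}$ for $n^{-1}\sum_i$, and let $\ell_i(w)$ be the log-density of the data of subject $i$ given the scores. At the current $\theta$, the E-step computes

$$\hat w_i=\arg\max_w\{\ell_i(w)-\tfrac12w^T\Sigma^{-1}w\},\qquad J_i=-\nabla^2\ell_i(\hat w_i),\qquad S_i=(\Sigma^{-1}+J_i)^{-1}.$$

Let $E_i$ denote expectation under $N(\hat w_i,S_i)$. In particular $E_i\lambda_u=\lambda_{\hat u_i}\exp(\phi^TS_i^{uu}\phi/2)$. We set

$$b_i=\int(E_i\lambda_u-\lambda_{\hat u_i})\phi,\qquad\beta_i=(b_i,0).$$

For a positive semidefinite roughness matrix $\Omega$ and smoothing parameters $\xi_j\ge0$, let

$$Q=\operatorname{av}E_i\ell_i(w)-\xi_1c^T\Omega c-\xi_2\operatorname{tr}(C^T\Omega C)-\xi_3d^T\Omega d-\xi_4\operatorname{tr}(D^T\Omega D).$$

The M-step holds the laws $N(\hat w_i,S_i)$ fixed and makes the following updates.

1. Each of $c,C,d,D$ takes one Newton step on $Q$, with the other parameters at their current values. For $d$ and $D$ this is an exact maximization.
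2. The increment $\Delta C$ is restricted by the linearized orthonormality constraints, which make $C^T\Delta C$ strictly lower triangular. Then $C+\Delta C$ is orthonormalized by Gram–Schmidt, last column first. The same applies to $D$.
3. The new $\sigma^2$ is $\sum_{i,j}E_i\{y_{ij}-\nu(x_{ij})-v^T\psi(x_{ij})\}^2/\sum_im_i$.
4. The new $\Sigma$ is $\operatorname{av}(S_i+\hat w_i\hat w_i^T)$. The parameter is then rotated so that the two diagonal blocks of $\Sigma$ are diagonal.

We denote one update by a superscript $+$ and the iterates by $\theta^{(k)}$.

This is the algorithm in Sections 0.1.3–0.1.6 of the supplement of Gervini and Baur (2020), with three conventions made explicit. The simultaneous updating and the Gram–Schmidt step are our choices. We also apply their normal approximation to every conditional expectation, although they display only the first two moments. This last convention is essential, because the results come from the difference between $E_i\lambda_u$ and $\lambda_{\hat u_i}$.

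## 4 Asymptotics

Our first result is a lower bound. It allows $r$ to stay fixed, provided that it is large. All proofs are in the Supplementary Material.

**Theorem 1.** *Let $\mathscr K$ be a compact subset of $\mathscr M$ on which $\beta^T\delta\,(1-\beta^T\delta)<\tau$. There is $\epsilon_0>0$ such that the probability that the algorithm has a fixed point within distance $\epsilon_0$ of $\mathscr K$ tends to zero as $n\to\infty$, uniformly over $r\ge1/\epsilon_0$ and $\max_j\xi_j\le\epsilon_0$.*

If $\tau>0$ we may take $\mathscr K=\{\theta_0\}$, so no sequence of fixed points is consistent in this regime. If $\tau>1/4$, every compact subset of $\mathscr M$ is excluded. If $\tau\le1/4$, the only points of $\mathscr M$ that are not excluded satisfy

$$\int(\mu_0-\mu)\,\pi\ \ge\ \frac{1-\sqrt{1-p_1^2\bar\sigma^2}}{p_1}. \tag{3}$$

To describe the iterates we let $n\to\infty$ under the following assumptions, for some $\kappa>0$.

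**A1** $r\ge n^{\kappa}$.

**A2** $\max_j\xi_j\to0$.

**A3** $\operatorname{dist}(\theta^{(0)},\theta_0)=O_P(n^{-\kappa})$.

Assumption A3 allows the algorithm to start at the true parameter. Let $H=E\int\gamma\gamma^Te^{\mu_0+u_i^T\phi_0}$, and put

$$W_\sigma=\operatorname{diag}\{(C_0^THC_0)^{-1},\ \sigma^2(D_0^THD_0)^{-1}\},\qquad W=W_{\sigma_0}.$$

Let $\delta(t)$ solve

$$\delta'=W\{\beta-(\Sigma_0+\delta\delta^T)^{-1}\delta\},\qquad\delta(0)=0. \tag{4}$$

**Theorem 2.** *Under A1–A3, the following hold.*

*(a) For every $t>0$, $\ \max_{k\le rt}\operatorname{dist}(\theta^{(k)},\theta[\delta(k/r)])\to0$ in probability.*

*(b) If $\tau<1/4$ and $k_n/r\to\infty$, then $\sup_{k\ge k_n}\operatorname{dist}(\theta^{(k)},\theta[\delta_*])\to0$ in probability, where*

$$\delta_*=\chi\,\Sigma_0\beta,\qquad\chi=\frac{2}{1+\sqrt{1-4\tau}}.$$

*(c) If $\tau>1/4$, then $\delta(t)/t\to W\beta\ne0$ as $t\to\infty$.*

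The limit in (b) gives equality in (3), so that bound is sharp. The bias reaches the response model even though its likelihood is exactly Gaussian. The limit of $\nu^{(k)}$ is $\nu_0-\chi\, b^T\Sigma_{0,uv}\psi_0$. When $p_1=1$, the cross-covariance $\Sigma_{0,uv}$ is multiplied by $\chi$, which increases to 2 at the threshold. Above the threshold the algorithm can report almost perfect dependence.

**Corollary 1.** *Assume A1–A3, $p_1=p_2=1$, $\tau>1/4$ and $\Sigma_{0,uv}\ne0$. For every $\epsilon>0$ and every sufficiently large $t$, the absolute correlation of the scores under $\theta^{(\lfloor rt\rfloor)}$ exceeds $1-\epsilon$ with probability tending to one.*

For full-rank models, no restriction to a neighbourhood of the truth is needed.

**Theorem 3.** *Assume A1. Let $p_1=p_2=q$, let all $\xi_j=0$, and let the span of $\gamma$ contain the constants.*

*(a) The probability that the algorithm has a fixed point anywhere in the parameter space tends to one if $\tau<1/4$, and to zero if $\tau>1/4$.*

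*(b) Let $\tau>1/4$ and fix any compact set of starting values. There are $K_1,K_2>0$ such that, with probability tending to one, all these starting values give*

$$\|\mu^{(k)}-\mu_0\|_{L^2}\ge K_1k/r-K_2\quad\text{for all }k,\qquad\lim_{k\to\infty}\operatorname{tr}\Sigma^{(k)}_{uu}=\infty.$$

The simplest example has $\mathscr S=[0,1]$ and $\gamma=1$, so that the log-intensity and the response each have a random intercept. Then $\tau=\sigma_u^2/4$, where $\sigma_u^2$ is the true variance of $u_i$. If $\sigma_u^2<1$, the limiting variance estimate in Theorem 2 is $2\{1-(1-\sigma_u^2)^{1/2}\}$. If $\sigma_u^2>1$, the estimate diverges.

The threshold belongs to the algorithm and not to the model. A correction of the conditional mean, in the spirit of Steele (1996), removes it.

**Corollary 2.** *Replace $N(\hat w_i,S_i)$ by $N(\hat w_i-S_i\beta_i,S_i)$ throughout the M-step. Under A1–A3, $\sup_k\operatorname{dist}(\theta^{(k)},\theta_0)\to0$ in probability, whatever the value of $\tau$.*

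We do not decide whether fixed points exist at $\tau=1/4$. For reduced-rank models with $\tau>1/4$, we do not exclude fixed points outside the neighbourhoods in Theorem 1, and we follow the iterates only for $O(r)$ steps.

## 5 Comparison with published simulations

This section is an informal numerical check. Gervini and Baur (2020) simulate on $[0,1]$ with $\mu_0(x)=\sin\pi x$ plus a constant, and $\phi_{0k}(x)=\psi_{0k}(x)=\sqrt2\sin k\pi x$ for $k=1,2$. The total score variances are $.3^2$ and $.7^2$, a proportion $\alpha$ belongs to the first components, and corresponding scores have correlation $.7$.

We approximate $b$ by $b(0)\approx(1.125,0)$. For $\alpha=.75$ this gives $\tau\approx.085$ and $|\delta_{*v}|\approx.137$. For $\alpha=.60$ it gives $\tau\approx.068$ and $|\delta_{*v}|\approx.107$. Adding the sampling variance of the mean curve suggests a root mean squared error of about $(|\delta_{*v}|^2+.49/n)^{1/2}$ for $\hat\nu$.

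| | $n=50$ | $n=100$ | $n=200$ |
|---|---|---|---|
| No bias | .099 | .070 | .049 |
| $\alpha=.75$, predicted | .169 | .154 | .146 |
| $\alpha=.75$, reported | .163 | .144 | .136 |
| $\alpha=.60$, predicted | .146 | .128 | .118 |
| $\alpha=.60$, reported | .145 | .129 | .126 |

Table 1: Errors of $\hat\nu$. Reported values are for $r=30$, from Tables 1 and 3 of their supplement.

The agreement involves no fitted constants. It is worse for $\hat\mu$: with $\alpha=.75$ the limiting bias is $.084$, against a reported error of $.063$ at $n=200$. We have not examined their code, so the table is only evidence that the implemented algorithm has this bias.

## Supplementary Material

Let $A(a)=\int e^{a^T\gamma}$, and define

$$T_i=\frac1r\sum_j\gamma(x_{ij}),\qquad G_i=\frac1r\sum_j\gamma(x_{ij})\gamma(x_{ij})^T,\qquad R_i=\frac1r\sum_j\gamma(x_{ij})y_{ij}.$$

Up to a term free of $w,c,C,d,D$, we have $\ell_i(w)/r=F_i(c+Cu)+\tilde F_i(d+Dv)/\sigma^2$, where

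$$F_i(a)=a^TT_i-A(a),\qquad\tilde F_i(e)=e^TR_i-\tfrac12e^TG_ie.$$

The true individual coefficients are $a_i=c_0+C_0u_i$ and $e_i=d_0+D_0v_i$. The fitted ones are $\hat a_i=c+C\hat u_i$ and $\hat e_i=d+D\hat v_i$. We put $H_i=\nabla^2A(a_i)$ and write $K$ for generic constants. The matrix $J_i$ is block diagonal and positive semidefinite, and $\operatorname{tr}(J_iS_i)\le p$.

### S.1 Estimating equations

Let $\bar w=\operatorname{av}\hat w_i$, and put

$$V=\operatorname{av}\{S_i+(\hat w_i-\bar w)(\hat w_i-\bar w)^T\},\qquad\bar\beta=\operatorname{av}\beta_i+(2\xi_1C^T\Omega c,\ 2\xi_3D^T\Omega d).$$

**Lemma 1.** *For every data set, before the final rotation,*

$$(C^T\partial_cQ,\ D^T\partial_dQ)=\Sigma^{-1}\bar w-\bar\beta,\qquad\Sigma^+=V+\bar w\bar w^T. \tag{5}$$

*At every fixed point, $z=\bar\beta^T\bar w$ satisfies $\bar\beta^TV\bar\beta=z(1-z)\le1/4$.*

*Proof.* The only part of $\nabla\ell_i(w)$ that is not affine in $w$ is $-\int\lambda_u\phi$. The mode satisfies $\nabla\ell_i(\hat w_i)=\Sigma^{-1}\hat w_i$. Hence

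$$E_i\nabla\ell_i(w)=\Sigma^{-1}\hat w_i-\beta_i. \tag{6}$$

Since $\nabla\ell_i=(C^T\partial_c\ell_i,D^T\partial_d\ell_i)$, averaging gives the first identity in (5). The second is the definition of $\Sigma^+$.

At a fixed point the column space of $C$ is unchanged, so $\Delta C=CL$ with $L$ strictly lower triangular. Gram–Schmidt then returns $C$ itself, and likewise $D$. The rotation relating the old and new parameters is therefore the identity, and $\Sigma^+=\Sigma$. Also $\partial_cQ=\partial_dQ=0$, so $\bar w=\Sigma\bar\beta$. Thus $z=\bar\beta^T\Sigma\bar\beta=\bar\beta^TV\bar\beta+z^2$. ∎

### S.2 The lower bound

*Proof of Theorem 1.* Let $P_r$ be the law of $(w_i,T_i,G_i,R_i)$ and $\hat P$ its empirical law. Let $P_\infty$ be the law of $(w_i,\nabla A(a_i),H_i,H_ie_i)$. Chebyshev's inequality, conditionally on $w_i$, shows that $P_r\to P_\infty$ weakly as $r\to\infty$.

Metrize weak convergence by $\rho(P,P')=\sum_j2^{-j}|Pf_j-P'f_j|$, for a convergence-determining sequence of continuous functions with $|f_j|\le1$. Then $E\rho(\hat P,P_r)\le n^{-1/2}$ for every $r$. It therefore suffices to rule out a deterministic sequence of data sets with $\hat P\to P_\infty$, $r\to\infty$ and $\max_j\xi_j\to0$, having fixed points that converge, after rotation, to a point of $\mathscr K$. Suppose there is such a sequence, and let $\delta$ be the shift of its limit.

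The mode maximizes the concave function

$$F_i(c+Cu)+\tilde F_i(d+Dv)/\sigma^2-w^T\Sigma^{-1}w/(2r).$$

If $(w_i,T_i,G_i,R_i)$ converges to a point of the support of $P_\infty$ with first component $w^\circ$, these functions converge to a strictly concave function maximized at $w^\circ+\delta$. Hence $\hat w_i\to w^\circ+\delta$, $rS_i^{uu}\to J(u^\circ)^{-1}$ and $b_i\to b(u^\circ)$. By the extended continuous mapping theorem, the empirical law of $(\hat w_i,b_i)$ converges to the law of $(w+\delta,b(u))$ with $w\sim N(0,\Sigma_0)$.

Since $S_i\preceq\Sigma$ is bounded,

$$|b_i|\le K\int\lambda_{\hat u_i}\phi^TS_i^{uu}\phi\le K\operatorname{tr}(J_iS_i)\le Kp.$$

At a fixed point we also have $\operatorname{av}|\hat w_i|^2\le\operatorname{tr}\Sigma\le K$. Uniform integrability gives $\bar\beta\to\beta$ and $\bar w\to\delta$. The portmanteau theorem gives

$$\liminf\bar\beta^TV\bar\beta\ge\liminf\operatorname{av}\{\bar\beta^T(\hat w_i-\bar w)\}^2\ge\tau.$$

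Lemma 1 now yields $\beta^T\delta(1-\beta^T\delta)\ge\tau$, a contradiction. ∎

### S.3 One step of the algorithm

From now on assume A1 and A2, and put $\varepsilon=r^{-2/5}$. The symbol $\omega$ denotes any quantity of the form $K\exp(K\sqrt{\log n})$. It is smaller than every positive power of $n$ or $r$.

**The data.** With probability tending to one, $\max_i|w_i|\le K\sqrt{\log n}$. Then, within any fixed distance of $a_i$, we have $\omega^{-1}I\preceq\nabla^2A\preceq\omega I$, and the third derivatives of $A$ are at most $\omega$. With probability tending to one we also have

$$\max_i\{|T_i-\nabla A(a_i)|+|G_i-H_i|+|R_i-G_ie_i|\}\le\varepsilon. \tag{7}$$

Indeed, given $w_i$, each entry is $1/r$ times a centred compound Poisson variable with cumulants $O(r\omega)$. Its moment of order $2j$ is thus $O(\omega r^{-j})$. Markov's inequality with $j>5/\kappa$ and a union bound give (7).

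By the law of large numbers, the empirical law of the $w_i$ converges to $N(0,\Sigma_0)$. The averages of $w_i$, $w_iw_i^T$, $H_i$, $|w_i|^2H_i$ and $m_i/r$ converge to their expectations, and $\sum\eta_{ij}^2/\sum m_i\to\sigma_0^2$. We work with a deterministic sequence of data sets having all the properties just listed.

**Coordinates.** For $\theta$ near $\mathscr M$, rotate so that $C_0^TC$ and $D_0^TD$ are symmetric positive definite. With $\bar H=\operatorname{av}H_i$, define

$$\delta_u=-(C_0^T\bar HC_0)^{-1}C_0^T\bar H(c-c_0),\qquad B=[\,c-c_0+C_0\delta_u,\ \ C-C_0\,].$$

Then $c+C(u_i+\delta_u)=a_i+f_i$, where $f_i=B\,(1,(u_i+\delta_u)^T)^T$.

Give arrays $f=(f_1,\dots,f_n)$ the inner product $\langle f,f'\rangle=\operatorname{av}f_i^TH_if_i'$. Let $P$ be the orthogonal projection whose kernel consists of the arrays with every entry in the column space of $C_0$. Let $\mathscr A$ be the space of arrays $f_i=\alpha+Lu_i$, and let $P_0=I-C_0C_0^T$. Uniformly in $n$,

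$$\|f\|\asymp|[\alpha,L]|,\qquad\|Pf\|\asymp|P_0[\alpha,L]|\qquad(f\in\mathscr A). \tag{8}$$

The upper bounds follow from the convergence of the averages above. For the lower bounds, use $\|f\|^2\ge\operatorname{av}\lambda_{\min}(H_i)|f_i|^2$, $\|Pf\|^2\ge\operatorname{av}\lambda_{\min}(H_i)|P_0f_i|^2$, and the weak convergence of the empirical law.

The first column of $B$ is $\bar H$-orthogonal to $C_0$, and $C_0^TC=(I-C^TP_0C)^{1/2}$. Hence $|B|\asymp|P_0B|\asymp\|Pf\|$ for bounded $\delta$.

Put $\zeta_i=H_i^{-1}\{T_i-\nabla A(a_i)\}$, and let $f^*\in\mathscr A$ minimize $\|P(\zeta-f^*)\|$. This array does not depend on $\theta$. It satisfies $P(\zeta-f^*)\perp\mathscr A$ and $\|Pf^*\|\le\omega\varepsilon$. Let $g=P(f-f^*)$.

Define $\delta_v$, $\tilde B$ and $\tilde g$ in the same way from $d$, $D$ and $v_i$, using $\tilde\zeta_i=H_i^{-1}(R_i-G_ie_i)$. Finally, put

$$N=\|g\|+\|\tilde g\|,\qquad s=|B|+|\tilde B|+\varepsilon.$$

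For bounded $\delta$ we have $s\le KN+\omega\varepsilon$ and $N\le\omega s$. Also $1/r\le s^2$.

**Lemma 2.** *Let $(\delta,\sigma^2,\Sigma)$ range over a compact set and let $s\le n^{-\kappa/3}$. There is a constant $\vartheta<1$ such that, uniformly,*

$$N^+\le\vartheta N+\omega(N+\varepsilon)^2, \tag{9}$$

$$\Sigma^+=\Sigma_0+\delta\delta^T+o(1),\qquad(\sigma^2)^+=\sigma_0^2+o(1), \tag{10}$$

$$\delta^+=\delta+r^{-1}\{W_\sigma(\beta-\Sigma^{-1}\delta)+o(1)\}+O\{\omega(N+\varepsilon)(N+\varepsilon^2)\}. \tag{11}$$

*Proof. The E-step.* The function maximized by $\hat w_i$, divided by $r$, has gradient $O(\omega s)$ at $w_i+\delta$. Its Hessian is at most $-\omega^{-1}I$ within unit distance of that point. By concavity, $h_i=\hat w_i-w_i-\delta$ is $O(\omega s)$. Consequently $S_i=O(\omega/r)$, $rS_i^{uu}=J(u_i)^{-1}+O(\omega s)$ and $b_i=b(u_i)+O(\omega s)$. Averaging gives

$$\bar w=\delta+o(1),\qquad V=\Sigma_0+o(1),\qquad\bar\beta=\beta+o(1). \tag{12}$$

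Each response residual differs from $\eta_{ij}$ by $O(\omega s)$ in root mean square under $E_i$. This proves (10), apart from the rotation into the new coordinates, which we treat below.

Taylor expansion gives

$$\nabla F_i(\hat a_i)=H_i(\zeta_i-f_i-C_0h_i^u)+O(\omega s^2).$$

The mode equation gives $C^T\nabla F_i(\hat a_i)=O(\omega/r)$, and hence $C_0^T\nabla F_i(\hat a_i)=O(\omega s^2)$. Therefore

$$\nabla F_i(\hat a_i)=H_i\{P(\zeta-f)\}_i+O(\omega s^2). \tag{13}$$

By (7), the analogous formula holds for $\nabla\tilde F_i(\hat e_i)$. The factor $1/\sigma^2$ cancels from the leading terms of the Newton steps, so we prove (9) for the intensity block only.

*The Newton steps.* Up to errors $O(\omega s^2)$, the gradients of $Q/r$ in $c$ and $C$ are

$$\operatorname{av}\nabla F_i(\hat a_i)\qquad\text{and}\qquad\operatorname{av}\nabla F_i(\hat a_i)(u_i+\delta_u)^T.$$

Up to errors $O(\omega s)$, the negative Hessians are $\bar H$ and $\operatorname{av}\{(u_i+\delta_u)(u_i+\delta_u)^T\otimes H_i\}$. These are uniformly positive definite by (8).

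In the present coordinates, $\Delta C$ is restricted to a subspace $\mathscr T$ that contains every $\Delta$ with $C^T\Delta=0$. We use nothing else about $\mathscr T$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constant arrays and onto $\{(\Delta(u_i+\delta_u))_i:\Delta\in\mathscr T\}$. By (13) and the definition of $f^*$,

$$(\Delta c)_i=-\Pi_0g+O(\omega s^2),\qquad(\Delta C(u_i+\delta_u))_i=-\Pi_1g+O(\omega s^2), \tag{14}$$

as arrays. In particular $|\Delta c|+|\Delta C|\le KN+\omega s^2$.

Orthonormalization and rotation into the new coordinates each multiply $C+\Delta C$ on the right by $I+O(|\Delta C|)$. This completes the proof of (10). Since $\delta_u^+-\delta_u=O(|\Delta c|)$, it also gives

$$f_i^+=f_i+\Delta c+\Delta C(u_i+\delta_u)+C_0\,O(\omega s)+O(\omega s^2).$$

Applying $P$, we obtain $g^+=g-P(\Pi_0+\Pi_1)g+O(\omega s^2)$.

*Contraction.* The operator $P(\Pi_0+\Pi_1)$ is self-adjoint on $P\mathscr A$, with quadratic form $\|\Pi_0g\|^2+\|\Pi_1g\|^2$. By (8), the angle between the ranges of $\Pi_0$ and $\Pi_1$ is bounded away from zero. The form is therefore at most $(2-1/K)\|g\|^2$.

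For a lower bound, use (8) to write any $g\in P\mathscr A$ as $Pf'$, where $f_i'=\alpha+L(u_i+\delta_u)$ and $|\alpha|+|L|\le K\|g\|$. Replacing $L$ by $L-C_0(C^TC_0)^{-1}C^TL$ preserves these properties and makes $L\in\mathscr T$. Then

$$\|g\|^2=\langle g,f'\rangle\le K(\|\Pi_0g\|+\|\Pi_1g\|)\,\|g\|.$$

The spectrum of the operator thus lies in $[1/K,2-1/K]$, which proves (9).

*The shift.* The exact Newton equation for $c$ has the form $\{\bar H+O(\omega s)\}\Delta c=r^{-1}\partial_cQ$. Multiplying by $C^T$ gives

$$C_0^T\bar H\Delta c=r^{-1}C^T\partial_cQ+O(\omega s|\Delta c|).$$

Similarly, $D_0^T\bar H\Delta d=\sigma^2r^{-1}D^T\partial_dQ+O(\omega s|\Delta d|)$. Now (11) follows from the definition of $\delta$, the exact identity (5), and the estimates (12) and (14). ∎

### S.4 The iterates

Equation (4) is $\delta'=W\nabla U(\delta)$, where

$$U(\delta)=\beta^T\delta-\tfrac12\log(1+\delta^T\Sigma_0^{-1}\delta).$$

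The gradient and the Hessian of $U$ are bounded on $\mathbb R^p$.

**Lemma 3.** *If $\tau<1/4$, then $\delta(t)\to\delta_*$ and $\nabla^2U(\delta_*)$ is negative definite. If $\tau>1/4$, then $\inf|\nabla U|>0$ and $\delta(t)/t\to W\beta$.*

*Proof.* Put $y=\Sigma_0^{-1/2}\delta$ and $\tilde\beta=\Sigma_0^{1/2}\beta$, so that $|\tilde\beta|^2=\tau$. Work in an orthonormal eigenbasis of $\Sigma_0^{-1/2}W\Sigma_0^{-1/2}$, with eigenvalues $l_j>0$ and signs chosen so that $\tilde\beta_j\ge0$. Then

$$y_j'=l_j\{\tilde\beta_j-y_j/(1+|y|^2)\}.$$

Let $\tau<1/4$. The equilibria are $y=z\tilde\beta$ with $z=1+\tau z^2$, and $\chi$ is the smallest root of this equation. On the box $\prod_j[0,\chi\tilde\beta_j]$ we have $1+|y|^2\le\chi$. Hence $y_j'\le0$ on the face $y_j=\chi\tilde\beta_j$, and $y_j'\ge0$ on the face $y_j=0$. The box is therefore forward invariant. It contains the origin and exactly one equilibrium. Since $U$ increases strictly away from equilibria, $y(t)\to\chi\tilde\beta$.

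The Hessian of $\frac12\log(1+|y|^2)$ is positive definite for $|y|<1$, and $|\chi\tilde\beta|^2=\chi-1<1$. This proves the first assertion.

Let $\tau>1/4$. Then $|\tilde\beta-y/(1+|y|^2)|\ge\sqrt\tau-1/2>0$ for all $y$. So $U(\delta(t))\to\infty$, which forces $|\delta(t)|\to\infty$. It follows that $\delta'(t)\to W\beta$. ∎

*Proof of Theorem 2.* Write $\delta^{(k)}$ and $N_k$ for the coordinates of $\theta^{(k)}$. By A3 we may assume that $N_0\le\omega n^{-2\kappa/5}$ and that $\theta^{(0)}\to\theta_0$. Fix a ball centred at the origin, and consider the iterates until $\delta^{(k)}$ first leaves it.

Let $\vartheta_1=(1+\vartheta)/2$. Induction with (9) and (10) shows that the hypotheses of Lemma 2 remain valid and that

$$N_k\le\vartheta_1^kN_0+\omega\varepsilon^2.$$

The last term of (11) is then at most $o(1)\vartheta_1^k+\omega\varepsilon^3$, and $\omega\varepsilon^3=o(1/r)$. Successive shifts differ by $o(1)$, so (10) gives $\operatorname{dist}(\theta^{(k)},\theta[\delta^{(k)}])=o(1)$. Uniformly in $k$ up to the exit time,

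$$\delta^{(k+1)}=\delta^{(k)}+r^{-1}\{W\nabla U(\delta^{(k)})+o(1)\}+o(1)\vartheta_1^k. \tag{15}$$

This is Euler's scheme for (4), with total perturbation $o(1)$ over $rt$ steps. Choose the ball to contain the path of (4) up to time $t$ in its interior. The discrete Gronwall inequality then gives (a).

For (b), choose the ball to contain the closure of the whole path in its interior, and use the norm $(\delta^TW^{-1}\delta)^{1/2}$. By Lemma 3, the map $\delta\mapsto\delta+r^{-1}W\nabla U(\delta)$ contracts a small ball around $\delta_*$ by a factor $1-1/(Kr)$. By (a), the iterates are well inside this small ball at step $\lceil rt_0\rceil$, for some fixed $t_0\ge1$.

From that step on, $\vartheta_1^k=o(1/r)$. By (15), the distances $d_k$ from $\delta^{(k)}$ to $\delta_*$ satisfy

$$d_{k+1}\le\{1-1/(Kr)\}d_k+o(1/r).$$

The iterates therefore stay in the small ball, and (b) follows. Part (c) is contained in Lemma 3. ∎

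*Proof of Corollary 1.* By Lemma 3, $\delta_u(t)\sim lt$ with $l\ne0$, and $\delta_v(t)=o(t)$. The second coordinate of (4) gives

$$t\,\delta_v'(t)\to-\frac{W_{22}(\Sigma_0^{-1})_{21}}{l\,(\Sigma_0^{-1})_{11}}\ne0.$$

Thus $|\delta_u(t)|$ and $|\delta_v(t)|$ both tend to infinity. The absolute correlation under $\Sigma_0+\delta(t)\delta(t)^T$ therefore tends to one. Now apply Theorem 2(a). ∎

*Proof of Corollary 2.* In the setting of Lemma 2, the centre moves by $O(\omega/r)$. This leaves (9), (10) and (14) unchanged. Since $J_iS_i=I-\Sigma^{-1}S_i=I+O(\omega/r)$, Taylor expansion replaces the right side of (6) by

$$\Sigma^{-1}\hat w_i-\beta_i+J_iS_i\beta_i+O(\omega/r)=\Sigma^{-1}\hat w_i+o(1).$$

So (11) and (15) hold with $\beta=0$. The proof of Theorem 2 applies with $\delta(t)\equiv\delta_*=0$. ∎

### S.5 Full-rank models

*Proof of Theorem 3.* Now $C$ and $D$ are square, so the M-step returns them unchanged, as in Lemma 1. After rotation, $C=C_0$, $D=D_0$ and $B=\tilde B=0$. The algorithm acts only on $(\delta,\sigma^2,\Sigma)$.

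*Estimates for unbounded shifts.* Suppose that, for some constant $K_0$,

$$\|\Sigma^{-1}\|+|\Sigma^{-1}\delta|+\sigma^2+\sigma^{-2}\le K_0. \tag{16}$$

As a function of $w-w_i-\delta$, the objective of the E-step depends on $(\delta,\Sigma)$, up to a constant, only through $\Sigma^{-1}$ and $\Sigma^{-1}\delta$. The E-step estimates of Lemma 2 therefore hold uniformly under (16), with $s=\varepsilon$. They give (12) and $(\sigma^2)^+=\sigma_0^2+o(1)$.

The negative Hessians of $Q/r$ in $c$ and $d$ are $H+o(1)$ and $H/\sigma^2+o(1)$. Since $C$ and $D$ are square, (5) determines the whole gradients. Thus

$$\delta^+=\delta+r^{-1}\{W_\sigma(\beta-\Sigma^{-1}\delta)+o(1)\}. \tag{17}$$

*Divergence.* By (5), (12) and (17), we have $\|(\Sigma^+)^{-1}\|\le\|V^{-1}\|$ and

$$(\Sigma^+)^{-1}\delta^+=\frac{V^{-1}\bar w}{1+\bar w^TV^{-1}\bar w}+o(1)=\beta-\nabla U(\delta^+)+o(1).$$

The last step is uniform because the fraction is Lipschitz in $(V,\bar w)$, for $V$ near $\Sigma_0$ and all $\bar w$.

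Hence (16) reproduces itself if $K_0$ is large. Choose $K_0$ also to cover the starting values. Then (15), without its last term, holds uniformly for all $k\ge1$.

If $\tau>1/4$, Lemma 3 and the boundedness of $\nabla^2U$ give $U(\delta^{(k+1)})\ge U(\delta^{(k)})+1/(Kr)$. Since $U(\delta)\le|b|\,\|\mu-\mu_0\|_{L^2}$, this proves the first claim in (b). The second follows from $\Sigma^+\succeq\bar w\bar w^T$ and (12).

*Existence when $\tau<1/4$.* Consider the continuous map

$$\Psi_n(\theta)=\big(r(\delta^+-\delta),\ (\sigma^2)^+-\sigma^2,\ \Sigma^+-\Sigma\big).$$

Near $\theta[\delta_*]$ it converges uniformly to

$$\Psi(\theta)=\big(W_\sigma(\beta-\Sigma^{-1}\delta),\ \sigma_0^2-\sigma^2,\ \Sigma_0+\delta\delta^T-\Sigma\big),$$

which vanishes at $\theta[\delta_*]$. The Jacobian $\Psi'$ at that point is invertible, because eliminating $\sigma^2$ and $\Sigma$ leaves $W\nabla^2U(\delta_*)$. For large $n$, the map $\theta\mapsto\theta-(\Psi')^{-1}\Psi_n(\theta)$ sends a small closed ball around $\theta[\delta_*]$ into itself. Brouwer's theorem gives a zero of $\Psi_n$, which is a fixed point of the algorithm.

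*Nonexistence when $\tau>1/4$.* Suppose fixed points exist along a subsequence. We show that they satisfy (16). From $\Sigma=\operatorname{av}(S_i+\hat w_i\hat w_i^T)$ and the mode equation,

$$\operatorname{av}\nabla\ell_i(\hat w_i)\nabla\ell_i(\hat w_i)^T=\operatorname{av}(\Sigma^{-1}-\Sigma^{-1}S_i\Sigma^{-1})=\operatorname{av}(J_i-J_iS_iJ_i)\preceq\operatorname{av}J_i.$$

The span of $\gamma$ contains the constants, so $\partial_cQ=0$ implies

$$\operatorname{av}\int\lambda_{\hat u_i}\le\operatorname{av}\int E_i\lambda_u=\operatorname{av}m_i\le Kr.$$

Taking traces of the two diagonal blocks of the matrix inequality now gives

$$\operatorname{av}|T_i-\nabla A(\hat a_i)|^2\le K/r,\qquad\operatorname{av}|R_i-G_i\hat e_i|^2\le K\sigma^2/r. \tag{18}$$

By (7) and the second bound, $\operatorname{av}|\hat e_i-e_i|^2\le\omega(\varepsilon^2+\sigma^2/r)$. In the update of $\sigma^2$, the matrices $S_i$ contribute at most $np\sigma^2/\sum m_i$. The triangle inequality then gives $|\sigma-\sigma_0|\le o(1)(1+\sigma)$. Hence $\sigma\to\sigma_0$ and $\operatorname{av}|\hat e_i-e_i|^2\to0$.

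Convexity gives $|\nabla A(a)-\nabla A(a_i)|\ge\omega^{-1}\min(1,|a-a_i|)$ for all $a$. Together with (7) and (18), this shows that $h_i=\hat w_i-w_i-\delta$ satisfies $\operatorname{av}\min(1,|h_i|^2)\to0$.

Take any sequence of vectors $x$ with $|x|^2+(x^T\delta)^2=1$, and pass to a subsequence along which $(x,x^T\delta)\to(x^\circ,z^\circ)$. The empirical law of $x^T\hat w_i$ converges to $N(z^\circ,x^{\circ T}\Sigma_0x^\circ)$. Therefore

$$\liminf x^T\Sigma x\ge\liminf\operatorname{av}(x^T\hat w_i)^2\ge\min\{1,\lambda_{\min}(\Sigma_0)\}.$$

It follows that $\Sigma\succeq(I+\delta\delta^T)/K$ eventually. Then $\|\Sigma^{-1}\|\le K$ and $\delta^T\Sigma^{-1}\delta\le K$, so (16) holds.

We may therefore apply (12), which gives $\bar\beta^TV\bar\beta\to\tau>1/4$. This contradicts Lemma 1. ∎
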